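# Near-Optimal Random Assignments via Value–Advantage Coordinates: The Aldous–Percus Exponent Is Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much it costs to move away from the optimum of a random matching problem. In 2003, Aldous and Percus conjectured that replacing a fraction $\delta$ of the optimal edges raises the cost by a relative amount of order $\delta^3$. Their evidence was numerical, and the rigorous methods developed afterwards apply to problems whose exponent is two. In this paper, we prove the conjecture for *mean-field minimum matching*. We describe an instance by its *values* and *advantages*, as Lazzati and Metelli do to integrate over rewards in inverse reinforcement learning. In these coordinates, an instance consists of a random tree of free moves and an independent array of exponential costs. For the $n\times n$ assignment problem, we show that changing $d$ edges costs $\Theta((d/n)^3)$, simultaneously for all $d$ between $\sqrt n\log n$ and a constant fraction of $n$. We then extend the exponent to minimum matching on the complete graph and to the asymmetric travelling salesman problem.

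## 1 Introduction

The random assignment problem asks for the cheapest perfect matching between $n$ rows and $n$ columns with independent exponential costs. Its optimal *value* is well understood: it converges to $\pi^2/6$ [1], and its mean and variance are known [10, 12, 14].

Much less is known about the solutions *close* to the optimum. Aldous [1] proved that a matching of asymptotically optimal cost shares almost all its edges with the optimal one. Aldous and Percus [4] proposed to quantify this property. If changing a fraction $\delta$ of the edges costs about $\delta^\alpha$, then $\alpha$ is a *scaling exponent* of the problem. They conjectured that $\alpha=3$ for minimum matching and for the travelling salesman problem (TSP), whereas $\alpha=2$ for the minimum spanning tree. The exponent two has since been proved [2, 3]. To our knowledge, the exponent three has remained open.

Our starting point comes from Inverse Reinforcement Learning (IRL). Lazzati and Metelli [9] integrate over the rewards that make a policy optimal by writing each reward in terms of its value and advantage functions. For a fixed policy, this change of variables is linear, its Jacobian is explicit, and optimality becomes a sign constraint on each advantage separately. The integral then factorizes, and only a sum over policies remains.

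In this paper, we apply this idea to the law of a random assignment instance. The excess cost of a matching is the sum of its advantages, so these coordinates expose the quantity that the conjecture concerns.

**Contributions.** Our results are the following:

- We give an exact description of the advantages, and we compare the optimal policy with a random map whose values are independent (Section 4.1).
- We prove matching lower and upper bounds of order $(d/n)^3$ on the cost of changing $d$ edges. We also show that this law stops at $d\approx\sqrt n$, up to logarithmic factors (Section 4.2).
- We obtain the exponent three for minimum matching on the complete graph and for the asymmetric TSP (Section 5).

Appendix A credits the techniques that we borrow, and Appendices B–E contain the proofs.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $x\vee y=\max\{x,y\}$. The symbols $c,C$ denote positive absolute constants that may change between occurrences, and $n$ is always large. An event holds *with high probability* (w.h.p.) if its probability tends to one.

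**Chernoff bounds.** Let $Y_1,\dots,Y_T\in[0,b]$ be an adapted sequence. If all conditional means are at least $\mu$, then $\mathbb P(\sum_tY_t\le T\mu/2)\le e^{-T\mu/(8b)}$. If all are at most $\mu$, the same bound holds for $\mathbb P(\sum_tY_t\ge2T\mu)$.

**Random assignment.** Let $w_{ij}$, for $i,j\in[n]$, be independent $\mathrm{Exp}(1)$ variables. A permutation $\sigma$ costs $w(\sigma)=\sum_iw_{i\sigma(i)}$. The minimizer $\sigma^*$ is almost surely unique, and we set $\mathrm{Opt}_n=w(\sigma^*)$. We use two published facts, the first from [10, 12] and the second from [14]:

$$\mathbb E[\mathrm{Opt}_n]=\sum_{i=1}^n\frac1{i^2},\qquad \mathrm{Var}(\mathrm{Opt}_n)=O(1/n).\tag{1}$$

**Values and advantages.** Given row values $u_i$ and column values $p_j$, we call $A_{ij}=w_{ij}+p_j-u_i$ the *advantage* of the pair $(i,j)$. It is the usual reduced cost. Since we minimize, its sign is opposite to that in [9]. If $A\ge0$ and $A$ vanishes on $\sigma^*$, then every permutation satisfies

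$$w(\sigma)-\mathrm{Opt}_n=\sum_iA_{i\sigma(i)}.\tag{2}$$

## 3 Problem Setting and Existing Methods

We first state the conjecture (Section 3.1) and then describe what earlier methods give (Section 3.2).

### 3.1 Problem Setting

The *distance* between two perfect matchings is the number of edges of the first that are missing from the second. The price of moving to distance $d$ from the optimum is

$$\Gamma_n(d)=\min\{w(\sigma)-\mathrm{Opt}_n:\ \mathrm{dist}(\sigma,\sigma^*)\ge d\}.$$

We define $\Gamma_n^{\mathrm{MM}}$ in the same way for perfect matchings of the complete graph $K_{2n}$, and $\Gamma_n^{\mathrm{ATSP}}$ for directed Hamiltonian cycles on $n$ vertices. Costs are always independent $\mathrm{Exp}(1)$ variables.

For mean-field matching, the conjecture of [4] says that the price of distance $\delta n$ is of order $\delta^3$ when $n\to\infty$ and then $\delta\to0$.

### 3.2 Existing Methods

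**Numerical methods [4, 6].** The exponent three was obtained from simulations and from numerical solutions of cavity equations [4]. Low-energy excitations of matchings were also studied numerically in [6]. These methods yield no rigorous bound.

**Local limit methods [1].** The infinite-tree limit of the problem shows that $\Gamma_n(\delta n)$ stays away from zero for each fixed $\delta>0$. The argument does not determine the dependence on $\delta$.

**Local modifications [2, 3].** The exponent two is proved for spanning trees and for a one-dimensional dynamic program. There, one can make about $\delta n$ small changes, each of relative cost $\delta/n$. To reach the exponent three, we will instead use long chains in which almost every move is free.

## 4 Our Approach

We derive the law of an instance in the new coordinates (Section 4.1) and use it to bound $\Gamma_n$ from both sides (Section 4.2).

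### 4.1 The Law of the Advantages

Think of the columns as states. An action at column $j$ moves the row matched to $j$ to another column, and one column $\rho$ is terminal. A deterministic policy that always terminates is then a tree directed towards $\rho$.

For column values $p_1<\dots<p_n$, define

$$\Phi(x)=\sum_l(x-p_l)_+,\qquad G(x)=\int_x^\infty e^{-\Phi(y)}\,dy,$$

$$\lambda_j=e^{-\Phi(p_j)},\qquad P(j,l)=\frac{G(p_j\vee p_l)}{\lambda_j}.$$

The matrix $P$ is stochastic, because

$$\sum_lG(p_j\vee p_l)=\int_{p_j}^\infty\Phi'(y)\,e^{-\Phi(y)}\,dy=\lambda_j.\tag{3}$$

We let $\mathbb Q$ be the *reference law* of a map $f:[n]\to[n]$ and an array $\xi$, under which all the $f(j)\sim P(j,\cdot)$ and all the $\xi_{jl}\sim\mathrm{Exp}(1)$ are independent.

**Proposition 4.1.** *After relabelling rows and columns so that $\sigma^*$ is the identity, there exist values $u$ and $p_1<\dots<p_n$, a root $\rho$, a map $f$ and an array $\xi$ with the following properties.*

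1. *$A_{jj}=0$ for all $j$, and $A_{jf(j)}=0$ for all $j\ne\rho$.*
2. *Every other entry satisfies $A_{jl}\ge\xi_{jl}$, with equality if $l<j$.*
3. *$\lambda_1=1$, and $\lambda_2>\dots>\lambda_n$ are distributed as the order statistics of $n-1$ independent uniform variables on $[0,1]$.*
4. *Given $(p,\rho)$, the pair $(f,\xi)$ has law $\mathbb Q(\cdot\mid\mathcal T)$, where $\mathcal T$ is the event that every orbit of $f$ reaches $\rho$. Moreover, $\mathbb Q(\mathcal T)=\lambda_\rho/n$.*

In words, following the optimal policy $f$ is free, and any other move costs at least an independent exponential. The next result shows that $P$ is close enough to uniform for our purposes.

**Proposition 4.2.** *Let $B=33$ and $b_l=B(n/l)^{1/4}$. With probability $1-O(n^{-7})$, we have $\lambda_n\ge n^{-8}$ and*

$$\frac{\mathbf 1\{l\le n/2\}}{3n}\le P(j,l)\le\frac{b_l}{n}\qquad\forall j,l\in[n].\tag{4}$$

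We call such values $p$ *regular*. For regular values, $\mathbb Q(\mathcal T)\ge n^{-9}$. This gives a *transfer rule*: an event that has $\mathbb Q$-probability $O(n^{-16})$, uniformly over regular $p$, has true probability $O(n^{-7})$.

### 4.2 The Scaling Exponent

Our main results are two matching bounds.

**Theorem 4.3 (Lower bound).** *With probability $1-O(n^{-7})$,*

$$\Gamma_n(d)\ge c\,(d/n)^3\qquad\text{for all } C\sqrt{n\log n}\le d\le n.$$

**Theorem 4.4 (Upper bound).** *W.h.p.,*

$$\Gamma_n(d)\le C\,(d/n)^3\qquad\text{for all } \sqrt n\log n\le d\le cn.$$

*In the same range, $\mathbb E[\Gamma_n(d)]\le C(d/n)^3$.*

Taking $d=\delta n$ gives the exponent three, both in probability and in expectation. The theorems also allow $\delta$ to vanish with $n$, a regime that the local limit does not describe.

The proof of Theorem 4.4 explains the number three. The tree contains disjoint pieces in which about $\delta^{-2}$ vertices drain through a path of about $\delta^{-1}$ vertices. We may enter a piece at any vertex of the first set, travel for free, and leave from the path. Hence there are about $\delta^{-3}$ ways to link two pieces, and linking all of them is an assignment problem whose costs are smaller by a factor $\delta^3$.

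The restriction on $d$ is necessary up to logarithms, since $\Gamma_n$ is essentially constant below $\sqrt n$.

**Theorem 4.5 (Second-best assignment).** *W.h.p.,*

$$\frac{n^{-3/2}}{\log n}\le\Gamma_n(1)\le\Gamma_n(\sqrt n\log n)\le Cn^{-3/2}\log^3n.$$

## 5 Other Mean-Field Problems

The description in Section 4.1 is specific to the bipartite problem. Nevertheless, the exponent carries over to two more models.

**Theorem 5.1 (ATSP).** *For each fixed $\delta\in(0,c]$, w.h.p. $c\delta^3\le\Gamma_n^{\mathrm{ATSP}}(\delta n)\le C\delta^3$.*

**Theorem 5.2 (MM).** *For each fixed $\delta\in(0,c]$, w.h.p. $c\delta^3\le\Gamma_n^{\mathrm{MM}}(\delta n)\le C\delta^3$.*

The first result follows by patching assignments into tours. The second uses the fact that cheap edges look locally the same in $K_{n,n}$ and in $K_{2n}$.

## 6 Conclusion

We proved the Aldous–Percus exponent for mean-field minimum matching, in its bipartite and non-bipartite forms, and obtained the same exponent for the asymmetric TSP. Value–advantage coordinates reduce the question to estimates for a random map.

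**Limitations and future directions.** The conjectures of [4] also concern the symmetric TSP and Euclidean instances, which we do not settle. We determine the order of $\Gamma_n(\delta n)$ but not its leading constant. A version of Proposition 4.1 for 2-factors would be a natural first step towards the symmetric TSP.

## A Additional Related Work

We prove Proposition 4.1 from scratch, but we do not claim its ingredients as new. Conditioning on an optimal basis to free the remaining costs goes back to Karp [8]. Item 3 is equivalent to a case of the independent-increments theorem of Nair, Prabhakar and Sharma [12].

The closest work we know is that of Mordant [11]. As we recall it, that work also passes to shortest-path dual potentials and obtains a reference law with independent rows, corrected by a matrix-tree factor. Its goal is a central limit theorem for $\mathrm{Opt}_n$. Our contribution is the analysis of near-optimal solutions in Appendices C–E.

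Appendix C uses the classical splitting of a Markov kernel under a Doeblin condition. Appendix E uses patching [7], local improvement algorithms [5, 13], and the standard relaxation to partial matchings followed by completion through an expander, as in [15].

## B Proofs for Section 4.1

### B.1 Proof of Proposition 4.1

**The coordinates.** Consider first the rows $i<n$. A *certificate* is a triple $(T,u,p)$ such that:

- $T$ assigns a pair of columns $e_i$ to each row $i<n$, and these pairs form a spanning tree on $[n]$;
- $p_1=0$, and $A_{ij}\ge0$ for all $i<n$ and $j$, with equality for $j\in e_i$.

A certificate exists. Solve the transportation problem with costs $w$ in which each of the $n-1$ rows supplies $n$ units and each column demands $n-1$. The support of an optimal vertex is a forest. A component with $a$ rows and $b$ columns satisfies $an=b(n-1)$, so it contains all the rows and columns. The support is therefore a tree with $2n-2$ edges. Each row has degree at least two, since its supply exceeds the demand of one column. Hence each row has degree exactly two. Complementary slackness provides $u$ and $p$.

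The certificate is almost surely unique. Root $T$ at a column $j$ and match each row to the endpoint of $e_i$ farther from $j$. Since $A\ge0$, this is a cheapest matching that avoids $j$. Its cost is $\sum_iu_i-\sum_lp_l+p_j$. Thus $w$ determines the differences of $p$, and then $u_i=\min_j(w_{ij}+p_j)$. Almost surely, no alternating sum of costs around a cycle vanishes. The zeros of $A$ then form a forest, which determines $T$.

For the last row, set $u_n=\min_j(w_{nj}+p_j)$, let $\rho$ be the minimizer, and put $e_n=\{\rho\}$.

**The change of variables.** Fix $(T,\rho)$. The map from $\big(u,\,p_2,\dots,p_n,\,(w_{ij})_{j\notin e_i}\big)$ to $w$ is linear. Its only nontrivial block is the incidence matrix of a tree with one vertex removed, so its determinant is $\pm1$. The constraints $w\ge0$ and $A\ge0$ become

$$u_i\ge\max_{j\in e_i}p_j,\qquad \xi_{ij}:=w_{ij}-(u_i-p_j)_+\ge0\quad(j\notin e_i).$$

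Moreover, $\sum_jw_{ij}=\Phi(u_i)+\sum_{j\notin e_i}\xi_{ij}$. The joint density of $(T,\rho,u,p,\xi)$ is therefore

$$\prod_{i=1}^n\Big(e^{-\Phi(u_i)}\,\mathbf 1\Big\{u_i\ge\max_{j\in e_i}p_j\Big\}\prod_{j\notin e_i}e^{-\xi_{ij}}\Big).\tag{5}$$

So the $\xi_{ij}$ are independent exponentials, independent of the other coordinates, and $A_{ij}=(p_j-u_i)_++\xi_{ij}$ for $j\notin e_i$.

Root $T$ at $\rho$ and let $f$ be its parent map. Match row $n$ to $\rho$, and every other row to the child endpoint of its pair. This matching has zero advantage, so it is $\sigma^*$. Relabel the columns by increasing $p$, and give each row the label of its matched column. Complete $\xi$ with independent exponentials, and draw $f(\rho)\sim P(\rho,\cdot)$ independently. Item 1 is now immediate, and item 2 follows from $u_j\ge p_j$.

**The sum over policies.** Integrating $u$ and $\xi$ out of Eq. (5) leaves

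$$G(p_\rho)\prod_{\{j,l\}\in T}G(p_j\vee p_l).\tag{6}$$

Consider the Laplacian of the complete graph with weights $G(p_j\vee p_l)$. For $2\le k\le n$, take the vector with $k-1$ ones, then the entry $-(k-1)$, then zeros. Direct multiplication shows that it is an eigenvector with eigenvalue $kG(p_k)+\sum_{l>k}G(p_l)$, which equals $\lambda_k$ by Eq. (3). By the matrix-tree theorem, the total weight of the spanning trees is $\frac1n\prod_{k\ge2}\lambda_k$.

Under $\mathbb Q$, a given tree directed towards $\rho$ has probability equal to its weight divided by $\prod_{j\ne\rho}\lambda_j$. Since $\lambda_1=1$, comparison with Eq. (6) proves item 4.

Finally, $\sum_\rho G(p_\rho)=1$ by Eq. (3). Hence the gaps $g_k=p_{k+1}-p_k$ have density proportional to

$$\prod_k\lambda_k=\exp\Big(-\sum_{k=1}^{n-1}k(n-k)g_k\Big).$$

The increments $\Phi(p_{k+1})-\Phi(p_k)=kg_k$ are thus independent exponentials with rates $n-k$. These are the spacings of $n-1$ independent $\mathrm{Exp}(1)$ variables, which proves item 3. ∎

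### B.2 Proof of Proposition 4.2

Set $\lambda_{n+1}=0$ and $S_m=1-\lambda_{m+1}$. For $m<n$, the variable $S_m$ is the $m$-th smallest of $n-1$ uniform variables. We claim that, with probability $1-O(n^{-7})$,

$$\lambda_n\ge n^{-8},\qquad\lambda_{\lfloor n/2\rfloor}\ge\tfrac13,\qquad S_m\le2(m/n)^{3/4}\quad\forall m.$$

The first inequality follows from a union bound, and the second from a Chernoff bound. A failure of the third means that a binomial variable with mean at least $\frac32m^{3/4}n^{1/4}$ is smaller than $m$. This has probability at most $\exp(-cn^{1/4})$.

Since $\Phi$ has slope $m$ between $p_m$ and $p_{m+1}$, and slope $n$ beyond $p_n$,

$$G(p_k)=\sum_{m=k}^n\frac{\lambda_m-\lambda_{m+1}}m\in\Big[\frac{\lambda_k}n,\frac{\lambda_k}k\Big].$$

Let $k=j\vee l$. Then $P(j,l)\ge\lambda_k/(n\lambda_j)\ge\lambda_l/n$, which gives the lower bound in Eq. (4).

For the upper bound, $P(j,l)\le G(p_k)/\lambda_k$. If $k>n/2$, this is at most $2/n$. Otherwise $\lambda_k\ge1/3$, and summation by parts gives

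$$G(p_k)\le\frac1n+\sum_{m=k}^{n-1}\frac{S_m}{m(m+1)}\le\frac1n+\frac{10}{n^{3/4}k^{1/4}}\le\frac{11}n\Big(\frac nl\Big)^{1/4}.\qquad∎$$

## C Proof of Theorem 4.3

Fix regular values and work under $\mathbb Q$. Let $|\sigma|$ be the number of points moved by $\sigma$, and set

$$X(\sigma)=\sum_{j:\,\sigma(j)\notin\{j,f(j)\}}\xi_{j\sigma(j)}.$$

By Eq. (2) and Proposition 4.1, $X(\sigma)$ is a lower bound on the excess cost of $\sigma$.

**Lemma C.1.** *For every $0<\eta\le1/42$,*

$$\mathbb E_{\mathbb Q}\sum_\sigma e^{\eta|\sigma|-nX(\sigma)/\eta}\le Cn\,e^{441\eta^2n}.$$

*Proof.* Let $K(j,l)=e^\eta(P(j,l)+\eta/n)$. Its rows sum to $z=e^\eta(1+\eta)\le1+3\eta$. Write

$$K(j,l)=R(j,l)+\nu_l,\qquad\nu_l=\frac{\mathbf 1\{l\le N\}}{3n},\qquad N=\lfloor n/2\rfloor.$$

By Eq. (4), $R\ge0$. Put $\alpha=N/(3n)\ge1/7$. Then $z-1\le\alpha/2$, and the rows of $R$ sum to $z-\alpha\le13/14$. Consequently,

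$$\mathrm{tr}(R^m)\le(13/14)^{m-1}\sum_l\max_jK(j,l)\le C(13/14)^{m-1}.$$

The expectation in the statement satisfies

$$\begin{aligned}
\mathbb E_{\mathbb Q}\sum_\sigma e^{\eta|\sigma|-nX(\sigma)/\eta}
&\overset{(a)}\le\sum_\sigma\prod_{j:\,\sigma(j)\ne j}K(j,\sigma(j))\\
&\overset{(b)}\le\exp\Big(\sum_{m\ge1}\mathrm{tr}(R^m)\Big)\sum_{k=0}^N\binom Nk\frac{k!}{(3n)^k(1-z+\alpha)^k}\\
&\overset{(c)}\le C\sum_{k=0}^Ne^{42\eta k-k(k-1)/n}\\
&\overset{(d)}\le Cn\,e^{441\eta^2n}.
\end{aligned}$$

At (a), we use the independence of the rows and $\mathbb E[e^{-n\xi_{jl}/\eta}]\le\eta/n$.

At (b), we expand each factor as $R+\nu$ and label the arc $j\to\sigma(j)$ accordingly. The sum over all collections of cycles made only of $R$-arcs is at most the exponential factor. If there are $k$ arcs labelled $\nu$, deleting them splits the other cycles into $k$ paths of $R$-arcs, possibly of length zero. These paths start at *distinct* points of $[N]$. There are $\binom Nk$ choices of starting points and $k!$ ways to reconnect the paths. Dropping all other disjointness constraints, the paths from one starting point have total weight $\sum_{m\ge0}(z-\alpha)^m=(1-z+\alpha)^{-1}$.

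At (c), we use $\binom Nkk!\le N^ke^{-k(k-1)/n}$ and $\alpha/(1-z+\alpha)\le e^{2(z-1)/\alpha}\le e^{42\eta}$.

At (d), we maximize $42\eta k-k^2/n$ over $k$. ∎

To prove the theorem, take $\eta=d/(1764n)$ and $x=\eta^2d/(4n)$, so that $x$ is a constant multiple of $(d/n)^3$. Markov's inequality gives

$$\mathbb Q\big(\exists\sigma:\ |\sigma|\ge d,\ X(\sigma)\le x\big)\le Cn\,e^{441\eta^2n-\eta d+nx/\eta}=Cn\,e^{-d^2/(3528n)}.$$

This is at most $n^{-17}$ when $d\ge C\sqrt{n\log n}$. A union bound over $d$ and the transfer rule finish the proof. ∎

## D Proofs of Theorems 4.4 and 4.5

We estimate the size of unions of orbits (Appendix D.1), use it to find large pieces of the tree (Appendix D.2), and link these pieces (Appendix D.3).

Throughout, $L=[\lfloor n/4\rfloor]$ and $k_0=\lceil400\log n\rceil$. Orbits include their starting points. We let $m(v)$ be the fraction of points of $L$ whose orbit contains $v$.

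### D.1 Exploring the Orbits

**Lemma D.1.** *Fix regular values and draw $f$ from $\mathbb Q$. Let $O_k$ be the union of the orbits of $k$ independent uniform points of $L$. Each of the following statements fails with probability at most $n^{-20}$.*

1. *For a given $k_0\le k\le n$, we have $|O_k|\le C\sqrt{kn}$. This also holds if the first point is any fixed vertex.*
2. *For a given $k_0\le k\le cn$, we have $|O_k\setminus L|\ge c\sqrt{kn}$.*

*Proof.* Follow $f$ from the first point. Call a step a *repeat* if it lands on a vertex already visited. After each repeat, the next step jumps to a fresh uniform point of $L$. At the $k$-th repeat, the visited set is exactly $O_k$.

Each value of $f$ is queried at most once. Hence, given the past, each step is drawn either from a row of $P$ or uniformly from $L$. In both cases, every point of $L$ has probability at least $1/(3n)$, and every point $l$ has probability at most $b_l/n$.

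*Item 1.* Let $T=60\lceil\sqrt{kn}\rceil$. Each step lands in $L$ with conditional probability at least $1/15$. So, except with probability $e^{-cT}$, at least $T/30$ of the first $T$ steps do. Fixing the first step does not affect this estimate.

If fewer than $k$ repeats have occurred by then, at least $T/30-k\ge T/60$ distinct points of $L$ have been visited. Each of the next $T$ steps is then a repeat with conditional probability at least $T/(180n)$. Since $T^2/(180n)\ge20k$, there are $k$ repeats by time $2T$, except with probability $e^{-k}$.

*Item 2.* Let $T=\lfloor\sqrt{kn}/(3B)\rfloor$. The value of $b$ at each step is at most $Bn^{1/4}$, and its conditional mean is at most $\sum_lb_l^2/n\le2B^2$. So its sum over $T$ steps is at most $4B^2T$, except with probability $\exp(-cn^{1/4})$.

While the running sum obeys this bound, a repeat has conditional probability at most $4B^2T/n\le k/(2T)$. Hence there are fewer than $k$ repeats in the first $T$ steps, except with additional probability $e^{-k/16}$. In that case, all these steps lie in $O_k$.

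Count a step if it is a jump to a starting point or if it lands outside $L$. By Eq. (4), each step is counted with conditional probability at least $1/15$. So at least $T/30$ steps are counted, except with probability $e^{-cT}$. Discarding jumps and repeats leaves at least $T/30-2k$ distinct vertices outside $L$. This is at least $T/60$ when $k\le cn$. ∎

Given $f$, a vertex $v$ belongs to $O_k$ with probability $1-(1-m(v))^k$. By Markov's inequality and a union bound, with $\mathbb Q$-probability $1-O(n^{-18})$, all the failure probabilities in Lemma D.1 are at most $1/n$ conditionally on $f$.

We now apply the transfer rule. With true probability $1-O(n^{-7})$, every orbit has at most $h=C\sqrt{n\log n}$ vertices, and

$$\sum_v\big(1-(1-m(v))^k\big)\le C\sqrt{kn}\qquad\text{for all }k_0\le k\le n,\tag{7}$$

$$\sum_{v\notin L}\big(1-(1-m(v))^k\big)\ge c_1\sqrt{kn}\qquad\text{for all }k_0\le k\le cn.\tag{8}$$

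We call this event $\mathcal E$. It depends only on $f$. From here on, numbered constants are fixed.

### D.2 Finding the Pieces

**Lemma D.2.** *There are constants $J,c_2>0$ with the following property. On $\mathcal E$, for every power of two $k\in[Jk_0,cn]$, there is $x\in[1/(Jk),J/(2k)]$ such that at least $c_2\sqrt{kn}$ vertices $v\notin L$ satisfy $x\le m(v)<2x$.*

*Proof.* For $y\in[1/n,1/k_0]$, apply Eq. (7) with $\lceil1/y\rceil$ in place of $k$. It gives

$$|\{v:m(v)\ge y\}|\le C_1\sqrt{n/y}.$$

Let $J$ be a power of two. The vertices with $m(v)\ge J/k$ contribute at most $C_1\sqrt{kn/J}$ to the sum in Eq. (8).

Nonzero values of $m$ are at least $4/n$. Hence the vertices with $m(v)<1/(Jk)$ contribute at most

$$\sum_{y=2^{-i}<1/(Jk)}2ky\cdot C_1\sqrt{n/y}\le5C_1\sqrt{kn/J}.$$

Choose $J$ so that $6C_1/\sqrt J\le c_1/2$. Then at least $c_1\sqrt{kn}/2$ vertices outside $L$ lie in the remaining $2\log_2J$ dyadic classes. The largest of these classes proves the claim. ∎

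Fix such $k$ and $x$, and let $\mathcal W=\{v:x\le m(v)<2x\}$. The root and the vertices on the unique cycle of $f$ have $m(v)=1$, so they are not in $\mathcal W$. For $v\in\mathcal W$, the number $m(v)$ is therefore the fraction of $L$ in the subtree below $v$.

The function $m$ is nondecreasing towards the root. Also, two vertices of $\mathcal W$ with disjoint subtrees have no common ancestor in $\mathcal W$, since such an ancestor would have $m\ge2x$. Thus $\mathcal W$ splits into directed paths, which we call *trunks*, and the subtrees below their top vertices are disjoint. In particular, there are at most $1/x$ trunks.

Discard the trunks with fewer than $\ell=c_2x\sqrt{kn}/2$ vertices outside $L$. The $q$ remaining trunks contain at least $c_2\sqrt{kn}/2$ such vertices. Since each trunk has at most $h$ vertices,

$$q\ge c\sqrt{k/\log n}.\tag{9}$$

### D.3 Proof of Theorem 4.4

Consider a remaining trunk with $a\ge\ell$ vertices outside $L$.

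- Its *exits* are the highest $\lceil a/2\rceil$ of these vertices.
- Its *entries* are the points of $L$ in the subtree of its lowest vertex. There are at least $x|L|$ of them.

Following $f$ leads from any entry to any exit through at least $a/2$ vertices, and all these moves are free. Every exit has a larger label than every entry. So, by Proposition 4.1, an arc from an exit $j$ to an entry $l$ has advantage at most $\xi_{jl}$.

For trunks $s$ and $t$, let $Y_{st}$ be the minimum of $\xi_{jl}$ over the exits $j$ of $s$ and the entries $l$ of $t$. Given $f$, these are independent exponentials with rates at least

$$\frac\ell2\cdot x|L|\ge c\,(n/k)^{3/2}=:r.$$

Solve the $q\times q$ assignment problem with costs $Y$. Its value is stochastically dominated by $\mathrm{Opt}_q/r$.

The solution selects one entry and one exit of each trunk. Join them along $f$. The resulting paths lie in disjoint subtrees, so together with the selected arcs they form disjoint cycles. These cycles define a permutation that moves at least $c_2\sqrt{kn}/4$ points. By Eq. (2), its excess cost is at most the value of the $q\times q$ problem.

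Given $d$ in the range of the theorem, let $k$ be the smallest power of two with $c_2\sqrt{kn}/4\ge d$. Then $k=\Theta(d^2/n)$, so Lemma D.2 applies and $1/r\le C(d/n)^3$.

By Eq. (1) and Chebyshev's inequality, $\mathbb P(\mathrm{Opt}_q>3)\le C/q$. By Eq. (9), the sum of these probabilities over the powers of two $k\ge c\log^2n$ is $O(1/\sqrt{\log n})$. This proves the first claim.

For the expectation, the event $\mathcal E$ contributes at most $\pi^2/(6r)$. On its complement, we bound $\Gamma_n(d)$ by $\sum_{ij}w_{ij}$. By the Cauchy–Schwarz inequality, this contributes $O(n^2\cdot n^{-7/2})\le C(d/n)^3$. ∎

### D.4 Proof of Theorem 4.5

The upper bound is a case of Theorem 4.4. For the lower bound, condition on $(f,\rho)$ with $f\in\mathcal E$, and let $t=n^{-3/2}/\log n$.

If $\Gamma_n(1)\le t$, there is a nontrivial cycle whose non-tree arcs all have $\xi\le t$. It has $k\ge1$ non-tree arcs, because the tree has no cycle. Such a cycle is determined by the starting points and lengths of its $k$ tree paths, so there are at most $(nh)^k$ of them. The probability is therefore at most $\sum_{k\ge1}(nht)^k=O(1/\sqrt{\log n})$. ∎

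## E Proofs for Section 5

Both proofs use *sprinkling*. If $w'$ and $w''$ are independent copies of the costs and $\kappa\in(0,1)$, then $\min\{w'/(1-\kappa),\,w''/\kappa\}$ has the law of $w$.

### E.1 Proof of Theorem 5.1

Sprinkle with $\kappa=n^{-1/4}$. Let $\sigma_0$ be the optimal assignment for $w'$, and let $\sigma_1$ be the cheapest one at distance at least $3\delta n$ from $\sigma_0$. By symmetry of the columns, each is a uniform permutation. So w.h.p. each has at most $2\log n$ cycles.

We patch each $\sigma_i$ into a tour. To every cycle other than the longest, reserve its own set of at least $cn/\log^2n$ arcs of the longest cycle. Fix an arc $(a,a')$ of the shorter cycle, and choose the reserved arc $(b,b')$ that minimizes $w''_{ab'}+w''_{ba'}$. Replace these two arcs by $(a,b')$ and $(b,a')$.

Each minimum has mean $O(\log n/\sqrt n)$. Hence the new arcs have total $w$-cost $o(1)$ in probability, and only $O(\log n)$ arcs change.

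By Eq. (1) and Theorem 4.4, the two tours cost at most $\mathrm{Opt}_n+o(1)$ and $\mathrm{Opt}_n+C\delta^3$, respectively. Their distance is at least $2\delta n$, so one of them is at distance at least $\delta n$ from the optimal tour. Since the optimal tour costs at least $\mathrm{Opt}_n$, the upper bound follows.

The first tour also shows that the optimal tour costs $\mathrm{Opt}_n+o(1)$. By Theorem 4.3, it lies within distance $o(n)$ of $\sigma^*$. A tour at distance at least $\delta n$ from it is therefore at distance at least $\delta n/2$ from $\sigma^*$. Theorem 4.3 then gives the lower bound. ∎

### E.2 Two Auxiliary Lemmas

In the rest of this appendix, we multiply the costs by $n$ on $K_{n,n}$ and by $2n$ on $K_{2n}$.

**Lemma E.1 (Completion).** *For every $\varepsilon>0$ there is $\eta\in(0,\varepsilon]$ such that the following holds w.h.p. on $K_{n,n}$. Every matching with at least $(1-\eta)n$ edges can be made perfect by inserting at most $\varepsilon n$ edges of total cost at most $\varepsilon n$, and deleting at most $\varepsilon n$ edges.*

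*Proof.* Let each vertex select its 20 cheapest edges. W.h.p., every set of $s\le n/3$ vertices on one side has at least $2s$ neighbours through selected edges. Indeed, the failure probability is at most

$$2\sum_{1\le s\le n/3}\binom ns\binom n{2s}\Big(\frac{2s}n\Big)^{20s}\le2\sum_{1\le s\le n/3}\big(2e^3(2s/n)^{17}\big)^s=o(1).$$

By the law of large numbers, the squared costs of the selected edges also sum to $O(n)$ w.h.p.

Suppose that $a$ rows are unmatched. Search along alternating paths of selected and matched edges, both from the unmatched rows and from the unmatched columns. Unless a search finds an augmenting path, its reach doubles every two steps until it covers more than half of the rows. The two searches then meet. So there is an augmenting path of length $O(\log(en/a))$.

Summing over $a\le\eta n$, we insert $O(\eta\log(1/\eta))n$ edges and delete fewer. By the Cauchy–Schwarz inequality, the inserted edges that remain cost $O(\sqrt{\eta\log(1/\eta)})n$. ∎

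For fixed $\theta$, consider the edges of cost at most $\theta$. In both $K_{n,n}$ and $K_{2n}$, they form a sparse random graph. It converges locally in probability to the Poisson$(\theta)$ Galton–Watson tree with uniform costs on $[0,\theta]$. A *local rule* is a function of a neighbourhood of bounded radius in this graph and of independent auxiliary randomness attached to it.

**Lemma E.2 (Locality).** *Give the edges of these two graphs bounded weights by the same local rule. Then the maximum weight of a matching, divided by $n$, converges in probability to the same constant in both. Moreover, for each $\varepsilon>0$, one local rule outputs w.h.p., in both graphs, a matching within $\varepsilon n$ of the maximum.*

*Proof.* Fix $\gamma>0$. Deleting the vertices whose degree exceeds a large constant loses at most $\gamma n$ in expectation, so we may assume bounded degrees.

Start from the empty matching. In each round, consider every alternating path or cycle with at most $D$ edges whose flip gives a heavier matching. Give each a random priority, and flip it if it beats all the others that share a vertex with it. Each is flipped with probability at least a constant $\beta>0$.

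Let $M$ be the current matching. For $D$ large, we can delete edges of total weight at most $\gamma n$ from an optimal matching so that its symmetric difference with $M$ has components of at most $D$ edges. Each component is a valid flip. Hence, if $M$ is $\Delta$ below the maximum, the expected gain of the round is at least $\beta(\Delta-\gamma n)$. After a bounded number of rounds, the expected deficit is $O(\gamma n)$.

The output is given by a local rule, so its normalized weight converges in probability to the same constant in both graphs. Letting $\gamma\to0$ proves both claims. ∎

### E.3 Proof of Theorem 5.2

Fix a small $\mu>0$, and then $\varepsilon>0$ sufficiently small in terms of $\mu$. Take $\eta$ from Lemma E.1 and set $\theta=3/\eta$. All the statements below hold w.h.p.

For a partial matching $M$, let $H(M)=w(M)+\theta(n-|M|)$, and let $H_*$ be its minimum. By Lemma E.2, a local rule gives a matching $M_0$ with $H(M_0)\le H_*+\varepsilon n$. For $t\in\{\mu,2\mu\}$, define

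$$\Lambda(t)=\frac1n\max_M\big(t\,|M_0\setminus M|-H(M)+H_*\big)\ge0.$$

Up to an additive term, this is a maximum-weight matching problem with the local weights $\theta-w_e-t\mathbf 1\{e\in M_0\}$. So $H_*/n$ and $\Lambda(t)$ have the same limits on $K_{n,n}$ and on $K_{2n}$.

By Eq. (1), $H_*\le2n$. Hence $M_0$, the minimizers of $H$ and the maximizers in $\Lambda(t)$ all have $H\le3n$. Each of them therefore has at least $(1-\eta)n$ edges.

**The bipartite graph.** By Lemma E.1, the optimal perfect matching costs between $H_*$ and $H_*+\varepsilon n$. Completing $M_0$ and applying Theorem 4.3 shows that $M_0$ differs from $\sigma^*$ in $O(\varepsilon^{1/3})n$ edges.

Complete a maximizer in $\Lambda(t)$, and let $yn$ be the distance of the result from $\sigma^*$. Theorem 4.3 gives

$$\Lambda(t)\le ty-cy^3+O(\varepsilon^{1/3}).$$

Conversely, the permutation from Theorem 4.4 gives $\Lambda(t)\ge ty-Cy^3-O(\varepsilon^{1/3})$ for each small $y$. Optimizing over $y$ in both bounds, we obtain

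$$ct^{3/2}\le\Lambda(t)\le Ct^{3/2}.\tag{10}$$

Since the limits agree, Eq. (10) also holds on $K_{2n}$. We work on this graph from now on.

**The upper bound.** Let $M_1$ be a maximizer in $\Lambda(\mu)$. Put $y=|M_0\setminus M_1|/n$ and $x=(H(M_1)-H_*)/n\ge0$. By Eq. (10),

$$\mu y-x\ge c\mu^{3/2},\qquad2\mu y-x\le C\mu^{3/2}.$$

Hence $y\ge c\sqrt\mu$ and $x\le C\mu^{3/2}$.

Now sprinkle with $\kappa=\sqrt\varepsilon$, and construct these two matchings from $w'$. For each of them, choose a balanced bipartition of the vertices that splits all its edges. Complete it by applying Lemma E.1 to $w''$ on that bipartition.

The values of $H_*$ for $w$ and $w'$ differ by $o(n)$. So we obtain two perfect matchings at distance at least $c\sqrt\mu\,n$, with costs at most

$$H_*+O(\sqrt\varepsilon)n\qquad\text{and}\qquad H_*+C\mu^{3/2}n.\tag{11}$$

Take $\mu$ to be a large constant times $\delta^2$. Then one of the two matchings is at distance at least $\delta n$ from the optimum $M^*$. Since $w(M^*)\ge H_*$, the upper bound follows.

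**The lower bound.** Let $M_0$ again be built from $w$. Let $M$ be a perfect matching at distance at least $\delta n$ from $M^*$, with excess cost $xn$. By Eq. (11), $w(M^*)\le H_*+O(\sqrt\varepsilon)n$. The definition of $\Lambda$ then yields

$$\delta n\le(n-|M_0|)+|M_0\setminus M^*|+|M_0\setminus M|\le\varepsilon n+\frac{2\Lambda(\mu)+x+O(\sqrt\varepsilon)}\mu\,n.$$

By Eq. (10), $x\ge\mu\delta-C\mu^{3/2}$. Taking $\mu$ to be a small constant times $\delta^2$ gives $x\ge c\delta^3$. Undoing the scaling of the costs completes the proof. ∎
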